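# Non-Holonomic Dynamic Fabrics: Conditions for Almost Global Tracking with a Prescribed Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic fabrics track a reference by forcing an energy-conserving system with a moving potential. Their convergence theorem is limited to holonomic robots. We extend it to non-holonomic robots with at least two inputs. We assume that the data are smooth uniformly in time and that the potential is a navigation function in relative coordinates, preserved by the feedforward motion. By changing a given fabric only below an arbitrarily small relative speed, we obtain non-increasing energy and convergence from almost every initial state in two situations.

In the first, the feedforward motion preserves volume and the Lie brackets of the input fields span uniformly at some depth $r$. The law is explicit and locally Lipschitz. It halves most errors of size $\delta$ in time $O(\delta^{1-r})$, which is optimal among dissipative laws for fixed goals with regular brackets.

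The second situation needs no volume assumption. It includes all robots of depth two whose potential has a single critical point. Here the law may be discontinuous at zero relative velocity and unbounded near the reference. At depth three, the volume assumption cannot simply be dropped.

## I. Introduction

Picture a wheeled manipulator following a planned route through a warehouse. The route contains straight runs, turns, and stops in front of shelves. If the base is slightly to the side of the route during a stop, no wheel motion reduces the error to first order. The robot has to maneuver, and a motion generator that only pulls it downhill and damps its velocity can leave it where it is.

Optimization fabrics [2], [3] generate motion from a geometry, an energy, a potential and a damper. The designer chooses the geometry freely, because the guarantees rest on the decrease of the total energy. Spahn, Wisse and Alonso-Mora [1] extended fabrics to moving references. Their main result consists of the theorem *Dynamic Fabrics* and its two lemmas. It states that a damped, dynamically unbiased, energized system converges to the reference when the potential depends only on the displacement from it.

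That result requires a robot that can accelerate in every direction. For non-holonomic robots, [1, Sec. V] uses a least-squares projection and notes that the guarantees of energy conservation and convergence are both lost.

This paper recovers both guarantees under explicit conditions. The potential is left as the designer chose it. At low relative speed, we replace the geometry by a steering term that does no work, and we weaken the damping. Throughout, the potential is a navigation function preserved by the feedforward motion (Section III). The contributions are:

1. For volume-preserving feedforward motion and any finite bracket depth, we construct a locally Lipschitz fabric that converges to the reference at a polynomial rate from almost every state (Theorem IV.5). No persistent excitation is needed.
2. We replace volume preservation by a condition that holds at depth two when the potential has no other critical point. The price is a less regular law (Theorem V.3 and Corollary V.4).
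3. We identify the limits of these results. For fixed goals, Lipschitz laws need both an exceptional set and degenerate damping, and the halving time is optimal when the brackets are regular. At depth three, tracking can be impossible without volume preservation (Section VI).

## II. Related Work

### A. Fabrics and energy-based tracking

Convergence results for static fabrics appear in [2]–[4]. Zero-work modifications and configuration constraints are treated in [3]. For fully actuated systems, the compatibility between a moving potential and a feedforward velocity goes back to Bullo and Murray [5]. Navigation functions are due to Koditschek and Rimon [6]. These results do not cover non-integrable velocity constraints.

### B. Control of non-holonomic systems

Continuous time-invariant feedback cannot asymptotically stabilize a configuration of a non-holonomic robot [7], and related obstructions hold for tracking [8]. Smooth energy shaping with ordinary damping yields convergence only to a set of equilibria [9].

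Known remedies give up the prescribed energy or restrict the robot. Time-varying feedback stabilizes fixed goals [10], and transverse functions give practical tracking [11]. Ferguson et al. [12] regulate systems with chained structure using a discontinuous potential. Yi et al. [13] regulate the non-holonomic integrator almost globally by both pumping and damping energy. Lopes and Koditschek [14] combine navigation functions with hybrid control. Urakubo et al. [15] give a discontinuous Lyapunov-based law for kinematic systems whose first brackets span. The skew-symmetric term in Section V follows their idea.

### C. Density functions

Our convergence arguments use the density method of Rantzer [16] and the linearity of the design problem in density and flux [17]. Khesin and Lee [18] showed that any flux can be replaced by an admissible one with the same divergence, by solving a sub-Laplace equation. We use a local differential formula instead, in the spirit of Gromov's algebraic solution of underdetermined equations [19]. Densities of non-holonomic ensembles are stabilized in [20], [21].

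The new ingredient here is the realization of such fluxes by a second-order system that dissipates a prescribed energy. We know of no earlier almost global tracking theorem with this property at arbitrary bracket depth.

## III. Background

### A. Relative coordinates

The robot obeys $\dot q=J(q)v$, where $q$ has dimension $n$, $v\in\mathbb R^m$, $m\ge2$, and $\dot v$ is commanded. A time-dependent diffeomorphism $x=\phi_d(q,t)$ sends the reference $\tilde q(t)$ to a fixed point $x^*$ of a Riemannian manifold $\mathcal X$. Given a feedforward velocity $\bar v(q,t)$, put $u=v-\bar v$. Then

$$\dot x=w(x,t)+\sum_{i=1}^m u_iX_i(x,t),\qquad \dot u=f(x,u,t).\tag{1}$$

We call $w$ the *frame*. The law $f$ is implemented by $\dot v=f+\frac{d}{dt}\bar v$, which plays the role of the dynamic pullback in [1]. A *fixed goal* means that $w=0$ and the $X_i$ do not depend on time.

A function is *uniformly smooth* if it and each of its derivatives are bounded on compact subsets of its domain, uniformly in $t\ge0$. We assume this of $w$ and the $X_i$. Divergences and null sets refer to the volume of $\mathcal X$ and to Lebesgue measure in $u$. Near $x^*$ we use a chart centered at $x^*$.

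Taking brackets at fixed time, define

$$\mathcal F_1=\{X_1,\dots,X_m\},\qquad \mathcal F_{k+1}=\mathcal F_k\cup\{[Y,Y']:Y,Y'\in\mathcal F_k\}.$$

The system has *depth* $r\ge2$ if $\sum_{Y\in\mathcal F_r}YY^T$ is positive definite on compact sets, uniformly in $t$.

### B. Potentials

We call a smooth $\psi:\mathcal X\to[0,\infty)$ a *navigation function* if:

- its sublevel sets are compact;
- it vanishes only at $x^*$, where its Hessian is positive definite;
- its Hessian has a negative eigenvalue at every other critical point.

Obstacles at rest in the relative coordinates are represented by removing them from $\mathcal X$.

The frame is *compatible* if $w\psi=0$, where vector fields act as derivatives. Differentiating this identity at $x^*$ gives $w(x^*,t)=0$. In [1], $x=q-\tilde q$ and $w=0$, so the frame is compatible and divergence-free. We write

$$a_i=X_i\psi,\qquad K=\tfrac12|u|^2.$$

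### C. Nominal fabrics

Fix $\epsilon>0$. A *nominal fabric* consists of two uniformly smooth objects.

- An energy $L(x,u,t)\ge K$, with equality for $|u|\le2\epsilon$. The total energy is $E=L+\psi$.
- A law $f_0$ on $\{|u|\ge\epsilon\}$ such that, on each compact subset, $\dot E\le-c<0$ uniformly in $t$.

For a compatible frame, an example is $L=K$ with

$$f_0=-a-\Big(I-\frac{uu^T}{|u|^2}\Big)h-Bu,$$

where $h$ is any uniformly smooth geometry and $B$ is a constant positive definite matrix. Riemannian energies reduce to $K$ by orthonormalizing the inputs.

A Finsler energy $L_0\ge K$ that is uniformly smooth off $u=0$ needs only a low-speed change. Put $L=\chi_1K+(1-\chi_1)L_0$, where $\chi_1(|u|)$ decreases from $1$ at $2\epsilon$ to $0$ at $3\epsilon$. Then $u\cdot\partial_uL\ge|u|^2$. Adding a multiple of $u$ to the original law therefore restores its dissipation rate, and this multiple vanishes for $|u|\ge3\epsilon$.

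### D. Densities

Let $F$ be the vector field (1), and let $\Phi_t$ be its flow from time $t_0$. Suppose that $F$ and a density $\rho>0$ are $C^1$ on a region, and that there

$$\partial_t\rho+\operatorname{div}(\rho F)\ge0.\tag{2}$$

By Liouville's formula, $\rho(\Phi_tz,t)\det D\Phi_t(z)$ is non-decreasing. Write $\rho_t$ for the measure with density $\rho(\cdot,t)$. For any measurable set $\Omega$ whose solutions stay in the region up to time $t$,

$$\rho_{t_0}(\Omega)\le\rho_t(\Phi_t\Omega).\tag{3}$$

## IV. Derivation of Non-Holonomic Dynamic Fabrics

In this section and the next, $\psi$ is a navigation function and $w$ is compatible.

### A. Motion design using densities

The energy alone cannot exclude convergence to a state with $u=0$ and $a=0$ away from the reference. We rule this out for almost all solutions as follows:

1. Design a nominal fabric as usual.
2. Choose a flux towards the reference, ignoring the constraint.
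3. Replace it by an admissible flux with the same divergence.
4. Realize this flux at low speed by zero-work steering and weak damping.

### B. Density steering

For $|u|\le2\epsilon$ we have $K=E-\psi(x)$. We work with functions of $(x,E,t)$ and take derivatives in $x$ and $t$ **at fixed $E$**. Thus $X_iK=-a_i$ and $wK=0$. Define

$$D_Yc=\operatorname{div}(cY),\qquad D_i=D_{X_i},\qquad D_0=\partial_t+D_w .$$

**Definition IV.1.** A *design* is a triple $(R,j,\beta)$ of uniformly smooth functions on $\{E>\psi(x)\}$, with $j\in\mathbb R^m$ and $|j|\sqrt{2K}\le R/2$. The scalars $R$ and $\beta$ have positive lower bounds on compact sets, uniformly in $t$.

For a design, put

$$\varrho=R+j\cdot u,\qquad b_i=D_iR+D_0j_i,\qquad S_{ik}=D_kj_i .$$

Let $\Pi[\eta]=|u|^2\eta-(u\cdot\eta)u$, which is a multiple of the energization projector. The low-speed law is

$$f_*=-a+\frac1\varrho\left(\Pi\Big[\frac{b}{m-1}+\frac{Su}{m}\Big]-\beta u\right).\tag{4}$$

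**Proposition IV.2 (Density steering).** *Under (4), we have $\dot E=-2K\beta/\varrho$ and $\partial_t\varrho+\operatorname{div}(\varrho F)=\sigma$, where*

$$\sigma=D_0R+\frac2mK^{1-m/2}\sum_iD_i\big(K^{m/2}j_i\big)-m\beta-2K\partial_E\beta .\tag{5}$$

*Proof.* The energy identity follows from $w\psi=0$ and $u\cdot\Pi[\eta]=0$.

The part $(w+\sum u_iX_i,\,-a)$ of $F$ conserves $E$. Together with $\partial_t\varrho$, it contributes

$$D_0R-a\cdot j+b\cdot u+u^TSu .$$

Since $\Pi[\eta]$ is orthogonal to $u$, the dependence of $b$ and $S$ on $E$ does not affect its divergence in $u$. Hence

$$\operatorname{div}_u\Pi[b]=-(m-1)\,b\cdot u,\qquad \operatorname{div}_u\Pi[Su]=2K\operatorname{tr}S-m\,u^TSu .$$

The damping contributes $-m\beta-2K\partial_E\beta$. In the sum, $b\cdot u$ and $u^TSu$ cancel. Finally, $X_iK=-a_i$ shows that $-a\cdot j+\frac{2K}m\operatorname{tr}S$ equals the second term of (5). ∎

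Let $\chi(|u|)\in[0,1]$ be a smooth cutoff, equal to $1$ for $|u|\le\epsilon$ and to $0$ for $|u|\ge2\epsilon$. The complete law and its density are

$$f=\chi f_*+(1-\chi)f_0,\qquad \rho=\zeta(E)\,\tilde\varrho,\qquad \tilde\varrho=\chi\varrho+1-\chi .\tag{6}$$

The weight $\zeta>0$ enters only the analysis. Write $\gamma=-\zeta'/\zeta$.

**Lemma IV.3 (Blending).** *For $0<|u|\le\epsilon$, the left side of (2) equals $\zeta(\sigma+2\gamma K\beta)$. On each compact subset of $\{u\ne0\}$, we have $\dot E\le-c<0$ uniformly in $t$, and (2) holds wherever $\gamma$ exceeds a constant depending on that subset.*

*Proof.* The left side of (2) is

$$\zeta\big[\partial_t\tilde\varrho+\operatorname{div}(\tilde\varrho F)-\gamma\tilde\varrho\dot E\big].$$

The first claim follows from Proposition IV.2. On a compact subset of $\{u\neq0\}$, $\dot E$ is a convex combination of two uniformly negative rates. There $\tilde\varrho$ has a positive lower bound, and the first two terms in the bracket are bounded. ∎

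### C. Admissible fluxes

Assume that the system has depth $r$. Choose a smooth vector field $Z$ such that

$$\begin{aligned}&Z\psi>0&&\text{off the critical set of }\psi,\\ &Z=x+O(|x|^2)&&\text{at }x^*,\\ &\operatorname{div}Z<-(m+2r)&&\text{at the other critical points.}\end{aligned}\tag{7}$$

To obtain it, take $Z=A\nabla\psi$, where $A(x)$ is positive definite and equals the inverse Hessian at $x^*$. At a critical point, $\operatorname{div}Z=\operatorname{tr}(A\nabla^2\psi)$. A large weight on a negative eigenvector gives the last condition locally. The conditions are convex in $A$, so a partition of unity combines the local choices.

Let $\mathcal P_k$ be the set of finite sums $\sum_{l\ge0}K^lc_l(x,t)$, where $c_l$ is uniformly smooth and $c_l=O(|x|^{k-2l})$ at $x^*$. As functions of $z=(x,u)$, these sums are smooth and vanish to order $k$ at $(x^*,0)$.

**Lemma IV.4 (Admissible flux).** *Let $N=m/2+r-1$. There are $j_1,\dots,j_m\in\mathcal P_r$ with*

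$$\sum_iD_i\big(K^{m/2}j_i\big)=-\operatorname{div}(K^NZ).\tag{8}$$

*Proof.* The operator $D_Y$ is the Lie derivative of densities, so $D_{[Y,Y']}=D_YD_{Y'}-D_{Y'}D_Y$. Define operators recursively by

$$T_{X_k,i}=\delta_{ki},\qquad T_{[Y,Y'],i}=T_{Y,i}D_{Y'}-T_{Y',i}D_Y .$$

By induction, $D_Y=\sum_iD_iT_{Y,i}$. For $Y\in\mathcal F_r$, each $T_{Y,i}$ is a linear combination of products of at most $r-1$ operators of the form $D_{Y'}$.

Write $Z=\sum_{Y\in\mathcal F_r}z_YY$, where $z_Y=Y^T(\sum_{Y'}Y'Y'^T)^{-1}Z\in\mathcal P_1$. Then

$$j_i=-K^{-m/2}\sum_{Y\in\mathcal F_r}T_{Y,i}\big(K^Nz_Y\big)\tag{9}$$

satisfies (8).

It remains to check that $j_i\in\mathcal P_r$. For $g\in\mathcal P_k$,

$$D_Y(K^sg)=K^{s-1}\big(KD_Yg-s(Y\psi)g\big),$$

and the last factor lies in $\mathcal P_{k+1}$. Applying $p\le r-1$ such operators to $K^Nz_Y$ therefore gives $K^{N-p}g$ with $g\in\mathcal P_{p+1}$. The corresponding term of (9) is $K^{r-1-p}g\in\mathcal P_{2r-1-p}\subset\mathcal P_r$. ∎

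### D. Non-holonomic dynamic fabrics

**Theorem IV.5 (Non-holonomic dynamic fabrics).** *Let $\psi$ be a navigation function. Suppose that $w\psi=0$, that $\operatorname{div}w=0$, and that the system has depth $r$. For every nominal fabric there is a locally Lipschitz law, equal to $f_0$ for $|u|\ge2\epsilon$, with the following properties.*

*(a) Every solution exists for all future times, $E$ is non-increasing, $u\to0$ and $a\to0$.*

*(b) For each initial time and almost every initial state, $(x,u)\to(x^*,0)$. Moreover,*

$$E(t)=O(t^{-\alpha})\quad\text{for every }\alpha<\frac{2m}{(r-1)(m+2r+2)} .$$

*(c) There is a constant $C$ such that, for all $t_0\ge0$, $T>0$ and $0<\delta\le1$, the fraction of states with $E(t_0)\le\delta^2$ for which $E(t_0+T)>\delta^2/4$ is at most*

$$C\big(\delta^{1-r}/T\big)^{m/(2r+2)} .$$

*Proof.* *Step 1: the design.* Take $j$ from (9). On each energy sublevel set, $|j|\sqrt{2K}\le CE^{(r+1)/2}$. We can therefore choose a smooth positive function $R=R(E)\ge2|j|\sqrt{2K}$ that is a constant multiple of $E^{(r+1)/2}$ for $E\le1$. Put

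$$\Xi=Z\psi+2K,\qquad \beta=\tfrac1mK^{r-1}\Xi ,\tag{10}$$

and use the law (6).

*Step 2: regularity and part (a).* Both $j$ and $\beta$ are polynomials in $K$, so $f$ is uniformly smooth on $\{E>0\}$. Near the goal state $z=0$, we have

$$E\asymp|z|^2,\qquad \varrho\asymp|z|^{r+1},\qquad \nabla\varrho=O(|z|^r).$$

Furthermore, $S_{ik}\in\mathcal P_{r-1}$ and $D_iR=R\operatorname{div}X_i$. Since $w(x^*,t)=0$, we also have $D_0j_i\in\mathcal P_r$. The numerator in (4) is thus $O(|z|^{r+2})$, with gradient $O(|z|^{r+1})$. Setting $f=0$ at the goal gives a locally Lipschitz law, uniformly in $t$.

The energy is non-increasing, so solutions stay in compact sets and are global. Since $\dot u$ is bounded, Lemma IV.3 shows that each visit to $\{|u|\ge c\}$ costs a fixed amount of energy in a fixed time. Hence $u\to0$. Also $\dot u=-a+O(|u|)$, and $a$ is Lipschitz in time along the solution. Integrating over intervals of any fixed length $\ell$ gives $\limsup|a|\le C\ell$, so $a\to0$.

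*Step 3: the density inequality.* Because $\operatorname{div}w=0$, we have $D_0R=0$. By (8), the second term of (5) is

$$\tfrac2m\big(NK^{r-1}Z\psi-K^r\operatorname{div}Z\big).$$

By (10),

$$m\beta+2K\partial_E\beta=\tfrac2m\big(NK^{r-1}\Xi+2K^r\big).$$

Since $2N+2=m+2r$, we obtain

$$\sigma+2\gamma K\beta=\tfrac2mK^r\big[\gamma\,\Xi-(m+2r)-\operatorname{div}Z\big].\tag{11}$$

This identity extends by continuity to $u=0$, $E>0$.

Fix $\bar E\ge1$. Constants below may depend on $\bar E$. Let $2\gamma_0=n+m+2r$ and choose

$$\zeta=E^{-\gamma_0}e^{-2\Gamma\sqrt E},\qquad\text{so that}\qquad\gamma=\frac{\gamma_0}E+\frac\Gamma{\sqrt E}.$$

We claim that (2) holds on $\{0<E\le\bar E\}$ when $\Gamma$ is large. There are three regions.

For $E\le E_1$, with $E_1$ small, (7) gives

$$\Xi\ge2E(1-C_1\sqrt E),\qquad \operatorname{div}Z\le n+C_1\sqrt E,\qquad C_1\sqrt E\le\tfrac12 .$$

The bracket in (11) is then at least $(\Gamma-(2\gamma_0+1)C_1)\sqrt E$.

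For $E_1\le E\le\bar E$ and $|u|\le\epsilon$, only the compact subset where $m+2r+\operatorname{div}Z\ge0$ matters. By (7), $\Xi$ has no zero there, so a large $\Gamma$ suffices.

For $|u|\ge\epsilon$, apply Lemma IV.3. This proves the claim.

*Step 4: a quantitative estimate.* On $\{0<E\le\bar E\}$,

$$\rho\asymp E^{-(n+m+r-1)/2}.$$

The set $\{E\le s,\ K\le\eta E\}$ has volume at most $C\eta^{m/2}s^{(n+m)/2}$. Put $\tau=\delta^{1-r}$. Summing over dyadic energy shells gives, for all $t$ and all $\eta>0$,

$$\rho_t\{\delta^2<E\le\bar E,\ K\le\eta E\}\le C_2\,\eta^{m/2}\tau .\tag{12}$$

We also have

$$\frac d{dt}E^{-(r-1)/2}\ge c\,(K/E)^{r+1}.\tag{13}$$

For $|u|\le\epsilon$, this follows from $\dot E=-2K\beta/\varrho$ and $\Xi\ge2K$. For $|u|\ge\epsilon$, it follows from Lemma IV.3.

Let $\Omega$ be the set of initial states with $E(t_0)\le\bar E$ and $E(t_0+T)>\delta^2$. Its mass $M=\rho_{t_0}(\Omega)$ is finite. If $M>0$, choose $\eta$ so that $C_2\eta^{m/2}\tau=M/2$. By (3) and (12), at each intermediate time, initial states of total mass at least $M/2$ in $\Omega$ have $K>\eta E$. Integrating (13) over time and over $\Omega$ yields

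$$c\,T\eta^{r+1}M/2\le\tau M .$$

Hence $\eta^{r+1}\le C\tau/T$, and

$$M\le C\tau(\tau/T)^{m/(2r+2)} .\tag{14}$$

*Step 5: parts (b) and (c).* Take $T=2^k$ and $\tau=T^p$, where $0<p<m/(m+2r+2)$. The bounds (14) are summable in $k$. The Borel–Cantelli lemma and the monotonicity of $E$ give $E(t)=O(t^{-2p/(r-1)})$ for almost every initial state with $E\le\bar E$. Countably many choices of $\bar E$ and $p$ prove (b).

For (c), apply (14) with $\delta/2$ in place of $\delta$. On $\{\delta^2/4<E\le\delta^2\}$ we have $\rho\asymp\tau\delta^{-(n+m)}$, while $\{E\le\delta^2\}$ has volume at least $c\delta^{n+m}$. Dividing gives the bound. ∎

In practical terms, the robot never leaves its initial energy sublevel set, and the geometry above the speed $2\epsilon$ remains the designer's choice. For a holonomic robot, $a\to0$ means $\nabla\psi\to0$. Part (a) then retains the conclusion of [1] for every initial state.

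### E. Construction procedure

**Algorithm 1.**

1. Write the kinematics in the form (1) and design a nominal fabric.
2. Choose $Z$ satisfying (7). For a quadratic potential, take $Z=x$.
3. Compute $j$ from (9) and $\beta$ from (10), and choose $R(E)$ as in Step 1 of the proof.
4. Form $f$ from (4) and (6), and command $\dot v=f+\frac d{dt}\bar v$.

No differential equation has to be solved. The law uses only current data, their derivatives, and a priori bounds. For a differential drive, write $Z=z_1X_1+z_2X_2+z_3[X_1,X_2]$. The construction gives

$$j_1=2a_2z_3-K(z_1+D_2z_3),\qquad j_2=-2a_1z_3-K(z_2-D_1z_3).$$

## V. Extension to Frames That Change Volume

A frame that contracts volume can draw solutions towards unwanted rest states. We now give a condition under which steering overcomes this effect. Put

$$W=\partial_t+w,\qquad a^{(l)}=W^la,\qquad H_{ik}=X_iX_k\psi .$$

Let $\mathbb S_+$ be the cone of symmetric positive semidefinite matrices, and let $\langle P,H\rangle=\sum P_{ik}H_{ik}$.

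**Definition V.1.** The system is *trap-free* if, for some $k\ge0$,

$$\sum_{l=0}^k|a^{(l)}|+\operatorname{dist}(H,\mathbb S_+)$$

has a positive lower bound on each compact subset of $\mathcal X\setminus\{x^*\}$, uniformly in $t$.

The terms with $l\ge1$ measure excitation by the reference. The last term measures second-order descent, as in the Goh and generalized Legendre conditions [22]. The next lemma combines them by the nested Matrosov argument of [23].

**Lemma V.2.** *For a trap-free system there are uniformly smooth $\varphi(x,E,t)$, $P(x,E,t)$ and $\Gamma_0(E)$, defined for $E>0$, such that $P+P^T\succeq2I$ and*

$$W\varphi+\operatorname{div}w-\langle P,H\rangle+\Gamma_0|a|^2\ge1\qquad\text{whenever }E/2\le\psi\le E.\tag{15}$$

*Proof.* Let $H_s$ and $H_a$ be the symmetric and skew parts of $H$. Choose a smooth function $\mu$ that is positive on $(-\infty,0)$ and zero elsewhere, and set $Q(H)=\mu(H_s)-H_a$. Then $Q+Q^T\succeq0$. The function $G=-\langle Q(H),H\rangle$ is nonnegative and vanishes exactly on $\mathbb S_+$. Put $G_0=|a|^2$ and

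$$G_l=W\big(a^{(l-1)}\cdot a^{(l)}\big)=|a^{(l)}|^2+a^{(l-1)}\cdot a^{(l+1)},\qquad1\le l\le k .$$

Fix $E_0>0$. Let $\mathcal Y_{-1}$ be the closure of the set of values of $(a^{(0)},\dots,a^{(k+1)},H)$ for $E_0/4\le\psi\le2E_0$ and $t\ge0$. It is compact. Let $\mathcal Y_l$ be its subset where $a^{(0)},\dots,a^{(l)}$ vanish.

By assumption, $G>0$ on $\mathcal Y_k$. On $\mathcal Y_{l-1}$, the function $G_l$ is nonnegative and vanishes exactly on $\mathcal Y_l$. A continuous function that is positive on $\mathcal Y_l$ therefore becomes positive on $\mathcal Y_{l-1}$ after adding a large multiple of $G_l$. Descending from $l=k$ to $l=0$ and rescaling gives nonnegative constants with

$$\operatorname{div}w-\operatorname{tr}H+\Gamma G+\sum_{l=0}^k\Gamma_lG_l\ge1 .$$

These constants serve for all $E\in(E_0/2,2E_0)$. The inequality is affine in them, so a partition of unity in $E$ turns them into smooth functions. Take $P=I+\Gamma Q(H)$ and $\varphi=\sum_{l=1}^k\Gamma_l\,a^{(l-1)}\cdot a^{(l)}$. ∎

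**Theorem V.3.** *Let $\psi$ be a navigation function, let $w\psi=0$, and let the system be trap-free. For every nominal fabric there is a smooth law on $\{u\ne0\}$ that equals $f_0$ for $|u|\ge2\epsilon$ and is bounded on each band $\{E_1\le E\le E_2\}$ with $E_1>0$. The energy decreases along its solutions. For each initial time and almost every initial state, the solution exists for all future times and converges to $(x^*,0)$.*

*Proof.* *Step 1: the design.* Take $\varphi$ and $P$ from Lemma V.2. Choose a smooth $\Lambda(E)\ge m^2\sup\|P\|^2$, the supremum being over $\psi\le E$ and $t\ge0$. With a smooth $N(E)\ge1$ to be fixed below, put

$$\nu=\frac{|a|^2}{K+\Lambda|a|^2},\qquad\bar u=-(1-\Lambda\nu)Pa,$$

$$R=e^\varphi K^N,\qquad j=\frac{mR}{2K}\bar u,\qquad\beta=RK .$$

We have $(1-\Lambda\nu)|a|\le\sqrt K/(2\sqrt\Lambda)$. Hence $|j|\sqrt{2K}\le R/2$, and this is a design. Use the law (6).

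*Step 2: the density inequality.* Work on a compact energy band with $E>0$. Differentiation gives

$$X_i\nu=\frac{2K\,a\cdot X_ia+|a|^2a_i}{(K+\Lambda|a|^2)^2},\qquad\text{so}\qquad|a|\,|X_i\nu|\le C\nu .$$

Consequently,

$$\sum_iD_i\bar u_i=-\langle P,H\rangle+O(\nu)+O(\sqrt K),\qquad -\frac{a\cdot\bar u}K\ge\nu ,$$

with constants independent of $N$. Formula (5) becomes

$$\frac\sigma R=W\varphi+\operatorname{div}w-\Big(N+\frac m2-1\Big)\frac{a\cdot\bar u}K+\sum_i\big(D_i\bar u_i+\bar u_iX_i\varphi\big)+O(K).$$

The last term comes from $\beta$. It equals $-K\big(m+2+2N+2K(\partial_E\varphi+N'\log K)\big)$.

Since $|a|^2\le C\nu$, inequality (15) gives, for $K\le E/2$,

$$\sigma/R\ge1+(N-C_3)\nu-C_4\sqrt K .$$

Here $C_3$ is independent of $N$ and locally bounded in $E$. Choose $N(E)\ge C_3$. On each band, $\sigma$ is then positive for small $K$. Lemma IV.3 handles the rest of the band. Thus (2) holds on the band with $\zeta=e^{-\gamma E}$ and a large constant $\gamma$. This density is bounded.

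The quantities $\bar u/\sqrt K$, $W\bar u$ and $X_i\bar u$ are bounded on the band. Hence $b/R=O(K^{-1})$ and $S/R=O(K^{-3/2})$, which shows that the law is bounded there.

*Step 3: almost no solution ends inside a band.* Suppose a solution ceases to exist at a finite time $t_1$ inside the band. Then $u\to0$, so $|u(t)|\le C(t_1-t)$ and $\int^{t_1}dt/|u|=\infty$.

On the other hand, $\rho/|u|$ is integrable over the band uniformly in $t$, because $m\ge2$. By (3) and Tonelli's theorem, for almost every solution $\int dt/|u|$ is finite over any bounded time spent in the band.

*Step 4: almost no solution stays in a band forever.* Suppose that such initial states have mass $M>0$. Choose $\epsilon'>0$ so that the part of the band with $|u|\le\epsilon'$ has $\rho_t$-mass at most $M/2$ for all $t$. By (3) and Lemma IV.3, at every time a mass of at least $M/2$ loses energy at a rate of at least $c>0$. Hence $cTM/2\le E_2M$ for all $T$, a contradiction.

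Applying Steps 3 and 4 to the bands $[1/k,k]$ shows that $E\to0$ along almost every maximal solution. For small $E$ we have $\dot E\ge-4E^2$, so this takes infinite time. ∎

**Corollary V.4.** *Let $\psi$ be a navigation function, let $w\psi=0$, and let the system have depth two. Theorem V.3 applies if $x^*$ is the only critical point. More generally, it applies if at each other critical point $H$ has a negative eigenvalue bounded away from zero uniformly in $t$.*

*Proof.* Suppose that Definition V.1 fails for $k=0$. Then $a\to0$ and $\operatorname{dist}(H,\mathbb S_+)\to0$ along a sequence whose positions converge to some $x\ne x^*$. Since $H_{ik}-H_{ki}=[X_i,X_k]\psi$, depth two forces $\nabla\psi(x)=0$. This contradicts the hypothesis on the critical points. ∎

## VI. Examples and Limits

The results in this section are analytical. We report no experiments.

### A. Wheeled robots

*Fixed goals.* Theorem IV.5 applies to every robot of finite depth with any navigation function. This includes avoidance of static obstacles.

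*Bounded references on Lie groups.* Let $\dot g=g\sum v_ie_i$, where the $e_i$ generate the Lie algebra. Let $\tilde g(t)$ be a feasible reference in a compact set, whose input $\tilde v$ is bounded together with each derivative. Take $x=g\tilde g^{-1}$ and $\bar v=\tilde v$. Then

$$w=0,\qquad X_i=x\,\mathrm{Ad}_{\tilde g}e_i .$$

The automorphisms $\mathrm{Ad}_{\tilde g}$ range over a compact set, so the depth is uniform. Theorem IV.5 applies with any navigation function of $x$. This covers the differential drive and the mobile manipulator of [1], which have depth two. It also covers chained systems of dimension $n$, which have depth $n-1$.

*Differential drives on unbounded routes.* Let the reference have heading $\tilde\theta$, forward speed $\tilde s$ and turning rate $\tilde\omega$, the last two bounded together with each derivative. It may stop or reverse at will. As in [1], let $x=(p,\vartheta)$ be the difference of positions and headings. Write $e^\perp(\theta)=(-\sin\theta,\cos\theta)$.

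On $|\vartheta|<\pi/2$, take

$$\psi=\tfrac12|p|^2-\log\cos\vartheta,\qquad\bar v=\big(\tilde s/\cos\vartheta,\ \tilde\omega-\tilde s\,p\cdot e^\perp(\tilde\theta)\big).$$

The frame $w=\tilde s\big(\tan\vartheta\,e^\perp(\tilde\theta),\,-p\cdot e^\perp(\tilde\theta)\big)$ is compatible and divergence-free, so Theorem IV.5 applies.

To cover all headings, put $\theta=\tilde\theta+\vartheta$ and use the choice of Kanayama et al. [24]:

$$\psi=\tfrac12|p|^2+1-\cos\vartheta,\qquad\bar v=\big(\tilde s\cos\vartheta,\ \tilde\omega-\tilde s\,p\cdot e^\perp(\theta)\big).$$

Now $w=\tilde s\big(\sin\vartheta\,e^\perp(\theta),\,-p\cdot e^\perp(\theta)\big)$ is compatible but changes volume. The only other critical point is $(0,\pi)$, where $H_{22}=-1$. Corollary V.4 applies.

### B. Ordinary damping

**Proposition VI.1.** *Consider a fixed goal and a navigation function, with $m<n$ and the $X_i$ independent at $x^*$. Let $f$ be Lipschitz near the goal, uniformly in $t$, with $\dot E\le0$. Then the goal lies on an $(n-m)$-dimensional manifold of equilibria. If moreover $\dot E\le-c|u|^2$ near the goal, then only a fraction $O(\delta^{n-m})$ of $\{E\le\delta^2\}$ converges to it.*

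*Proof.* Since $u\cdot(f+a)\le0$ for all small $u$, we have $f(x,0,t)=-a$, and hence $|f+a|\le C|u|$. The matrix $H(x^*)$ is positive definite. Locally, $\mathcal S=\{a=0\}$ is therefore a manifold of dimension $n-m$ transverse to the $X_i$. Every point of $\mathcal S\times\{0\}$ is an equilibrium.

Under the stronger assumption, $\int|u|^2dt\le C\delta^2$. The inequality

$$\frac d{dt}(a\cdot u)\le-\tfrac12|a|^2+C|u|^2$$

then gives $\int|a|^2dt\le C\delta^2$.

Use the coordinates $(\xi,y)\mapsto\exp(\sum\xi_iX_i)(y)$, with $y\in\mathcal S$. Since $X_iy=0$ on $\mathcal S$, we have $|\dot y|\le C|a||u|$. Thus $y$ moves by at most $C\delta^2$, and convergence requires $|y(t_0)|\le C\delta^2$. Such states form a fraction $O(\delta^{n-m})$. ∎

The uniformly positive definite damping used for holonomic fabrics therefore cannot be kept in a Lipschitz law, whatever the geometry.

### C. Optimal halving time

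**Proposition VI.2.** *Consider a fixed goal and a navigation function. Suppose the spans $\Delta^k$ of $\mathcal F_k$ have constant rank near $x^*$, with $\Delta^{r-1}\ne\Delta^r=T\mathcal X$. There is $c>0$ such that, for small $\delta$, a fraction at least $c$ of $\{E\le\delta^2\}$ needs time at least $c\delta^{1-r}$ to reach $\{E\le\delta^2/4\}$. This holds under every input that keeps $E\le\delta^2$.*

*Proof.* Choose local fields $Y_1,\dots,Y_n$ and integers $d_1\le\dots\le d_n=r$ such that the $Y_i$ with $d_i\le k$ form a basis of $\Delta^k$. Use canonical coordinates of the second kind,

$$x=e^{x_1Y_1}\circ\dots\circ e^{x_nY_n}(x^*),\qquad y=x_n .$$

We show by induction on $p\ge0$ that $Yy=O(|x|^{\min(p,r-d)})$ for every smooth section $Y$ of $\Delta^d$. This is trivial if $p=0$ or $d\ge r$.

Let $d_i<r$. The coordinate field $\partial_i$ is the push-forward of $Y_i$ by $e^{x_1Y_1}\circ\dots\circ e^{x_{i-1}Y_{i-1}}$. Taylor expansion in the flow times gives

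$$0=\partial_iy=Y_iy+\sum_{1\le|\alpha|\le p}x^\alpha\,V_\alpha y+O(|x|^{p+1}).$$

Up to a constant factor, $V_\alpha$ arises from $Y_i$ by $|\alpha|$ brackets with earlier fields. It is therefore a section of $\Delta^{d_i+|\alpha|}$. The induction hypothesis gives $Y_iy=O(|x|^{\min(p+1,r-d_i)})$. General sections follow by linear combination.

In particular, $X_iy=O(|x|^{r-1})$, so $|\dot y|\le C\delta^r$ while $E\le\delta^2$. After rescaling by $1/\delta$, these sublevel sets converge to an ellipsoid. Let $\ell>0$ be the maximum of $y$ on it. A fixed fraction of states has $y\ge\frac34\ell\delta$, whereas $y\le\frac23\ell\delta$ on $\{E\le\delta^2/4\}$ for small $\delta$. Crossing this gap takes time at least $c\delta^{1-r}$. ∎

This matches the time scale in Theorem IV.5(c).

### D. A reference that cannot be tracked

The last example uses the classical rigid curve of the Martinet system [25].

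**Proposition VI.3.** *There is a system of depth three, with $x=q-\tilde q$, $\psi=\frac12|x|^2$ and a compatible frame, and a nonempty open set of states from which no motion with non-increasing $E$ converges to the reference.*

*Proof.* Let

$$\dot q=(v_1,\ v_2,\ q_1^2v_2),\qquad \tilde q=(0,t,0),\qquad \bar v=(-x_1x_3,\ 1).$$

Then $X_1=\partial_1$, $X_2=\partial_2+x_1^2\partial_3$ and $[X_1,[X_1,X_2]]=2\partial_3$. The frame $w=(-x_1x_3,0,x_1^2)$ satisfies $w\psi=0$.

If $E<\frac12$, then $|u|<1$ and $\dot x_3=x_1^2(1+u_2)\ge0$. Hence no state with $E<\frac12$ and $x_3>0$ converges. ∎

Here $\operatorname{div}w=-x_3$. The volume assumption thus cannot be deleted from Theorem IV.5, and Corollary V.4 does not extend to depth three.

## VII. Conclusion

We have extended the convergence theorem for dynamic fabrics to non-holonomic robots, for navigation functions preserved by the frame. A low-speed modification gives non-increasing energy and almost global tracking at every finite depth when the frame also preserves volume. For trap-free systems, the volume assumption is unnecessary.

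Three limitations remain. Obstacles are covered only when they are at rest in the relative coordinates. The law of Theorem V.3 may be discontinuous at $u=0$, and we do not bound it as $E\to0$. Finally, optimality is proved for the halving time, but not for the exponent in Theorem IV.5(b).
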